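# Unbounded-Time Reachability of Linear Systems with Unknown Starting Time Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear system $\xi'=A\xi+u$ with algebraic data, where $u$ is a vector of trigonometric-exponential polynomials. We prove that reachability is undecidable when the starting time is unknown and there is no time bound. This holds with only the input varying: $A$ is a fixed stable rational matrix, the unsafe set is a fixed open half-space, and the initial set is the origin or the open unit ball. If instead the unsafe set varies over open semi-algebraic sets, it holds for one fixed system whose input is a trigonometric polynomial plus a single term $e^{-t}$. We also prove that the sign of a trigonometric-exponential polynomial in two variables is undecidable on the nonnegative quadrant. The proofs use Taylor-substitution to recover integer vectors from the near-return times of a rotation. No unproved conjecture is assumed. The problem with starting time $0$ is not settled here.

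## 1. Introduction

A hybrid system moves among finitely many modes, each governed by a differential equation. To verify its safety, one must in particular show that no mode leads from its entry states to an unsafe state. A standard model of a mode is
$$\xi'(t)=A\xi(t)+u(t),\qquad \xi(t)\in\mathbb R^n. \tag{1}$$

We take $A$ to have real algebraic entries. Each component of $u$ is a real *trigonometric-exponential polynomial* (TEP), that is, a finite sum of terms $c\,t^je^{\lambda t}\cos\omega t$ and $c\,t^je^{\lambda t}\sin\omega t$ with $c,\lambda,\omega$ real algebraic.

Let $\phi(x,s,t)$ be the state at time $t$ of the solution with $\xi(s)=x$. Given an initial set $X$ and an unsafe set $Y$, the usual reachability problem asks whether $Y$ meets
$$\operatorname{Post}(X)=\{\phi(x,0,t): x\in X,\ t\ge0\}.$$

However, (1) is not autonomous, and the moment at which a mode is entered is often unknown. This matters. The system $\xi'=\cos t$, started from $0$ at time $0$, never exceeds $1$, but started from $0$ at time $3\pi/2$ it reaches $2$. We therefore consider
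$$\operatorname{Post}^*(X)=\{\phi(x,s,t): x\in X,\ 0\le s\le t\} \tag{2}$$
and ask: *can one decide whether the system is safe no matter when it is started*, that is, whether $\operatorname{Post}^*(X)\cap Y=\emptyset$?

Lafferriere, Pappas and Yovine [2] decided the problem for $\operatorname{Post}(X)$ for three families of systems, with polynomial, exponential and trigonometric inputs respectively.

Chen and Ge [1] allow arbitrary algebraic eigenvalues and TEP inputs, on a bounded time interval. They treat initial sets that are single points or open semi-algebraic sets. Their procedure decides signs of TEPs by replacing transcendental factors with Taylor polynomials, a method they call Taylor-substitution. Its completeness rests on Schanuel's Conjecture.

Bell, Delvenne, Jungers and Blondel [3] studied zeros and nonnegativity of a TEP on the half-line. Chonev, Ouaknine and Worrell [4] decided the zero problem on bounded intervals under Schanuel's Conjecture. They also showed that deciding it on unbounded intervals would make the Diophantine approximation types of all real algebraic numbers computable. To our knowledge, these unbounded problems in one variable are still open.

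The undecidability results that we know for such functions use either nested sines or many variables. Richardson [5] encodes each unknown of a Diophantine equation by a real variable, and then passes to one variable by nesting sines. Laczkovich [6] removes the constant $\pi$, working with $x$, $\sin x^k$ and $\sin(x\sin x^k)$. The functions obtained are not TEPs.

Ouaknine, Pouly, Sousa-Pinto and Worrell [7] proved that solvability of $\prod_i e^{t_iA_i}=B$ is undecidable when the number of factors is part of the input, and decidable when the $A_i$ commute. Karimov, Kelmendi, Ouaknine and Worrell [8] proved undecidability of reaching a target a given number of times in discrete time.

We show that two time variables suffice. Our results are the following.

1. It is undecidable whether a TEP in two variables takes a negative value on $[0,\infty)^2$, and whether it has a zero there (Corollary 3.1).
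2. There is a stable rational matrix $A$ for which the problem for $\operatorname{Post}^*(X)$ is undecidable as $u$ varies. Here $Y$ is a fixed open half-space, and $X$ is the origin or the open unit ball (Theorems 4.1 and 4.2). *Stable* means that all eigenvalues have negative real part.
3. There are a fixed system of dimension $59$ and a fixed initial point for which the problem is undecidable as $Y$ varies over open semi-algebraic sets. The input is a trigonometric polynomial plus one term $e^{-t}$ (Theorem 4.3). For purely trigonometric inputs and open $Y$, the problem reduces to the usual one (Theorem 4.4).

The use of near-return times to detect integer points close to an algebraic line comes from [4]. Recognizing powers of a Pisot unit through their norm is a known device; see Byszewski and Konieczny [9] for its use with the floor function. We add two steps. Taylor-substitution replaces the floor function, which is unavailable in a TEP. A second time variable then supplies a unit by which the first can be divided, so that two times encode any number of integers.

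Section 2 prepares the algebra. Section 3 carries out the Taylor-substitution and treats the sign problem. Section 4 treats reachability, and Section 5 concludes.

## 2. Trigonometric-exponential polynomials in two variables

### 2.1. Rational TEPs and linear systems

**Definition 2.1.** A *bivariate TEP* is a finite sum of products $f(s)g(\tau)$ of TEPs. It is *rational* if all its Taylor coefficients at $(0,0)$ are rational.

In the applications, $s$ is the starting time and $\tau=t-s$ is the elapsed time.

**Lemma 2.1.** *Let $V$ be the $\mathbb Q$-span of finitely many rational bivariate TEPs, not all zero, and of all their partial derivatives. Then $V$ is finite-dimensional and has a basis with the following properties. Let $D_1,D_2$ be the commuting rational matrices of $\partial_s,\partial_\tau$, and let $b$ be the coordinate vector of $H\in V$.*

1. *$H(s,\tau)$ is the first coordinate of $e^{\tau D_2}e^{sD_1}b$.*
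2. *Suppose $H(s,0)=0$ for all $s$. Put $A=D_2$ and $u(t)=(D_2-D_1)e^{tD_1}b$. Then the first coordinate of $\phi(0,s,s+\tau)$ is $H(s,\tau)$.*

*Proof.* The derivatives of a bivariate TEP span a finite-dimensional real space. Power series with rational coefficients that are linearly independent over $\mathbb Q$ remain so over $\mathbb R$. Hence $\dim_{\mathbb Q}V<\infty$.

Evaluation at $(0,0)$ is a nonzero linear map $V\to\mathbb Q$, because $V\ne0$ is closed under differentiation. Choose a basis in which this map is the first coordinate. Then $\partial_s^i\partial_\tau^jH(0,0)$ is the first coordinate of $D_2^jD_1^ib$. Summing the Taylor series gives 1.

For 2, put $w(t)=e^{tD_1}b$, so that $u=Aw-w'$. The function
$$\xi(t)=e^{(t-s)A}w(s)-w(t)$$
solves (1) and vanishes at $t=s$. By 1, its first coordinate is $H(s,t-s)-H(t,0)=H(s,t-s)$. ∎

The input in part 2 is a vector of TEPs, since $D_1$, $D_2$ and $b$ are rational.

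### 2.2. Integer points near an algebraic line

**Lemma 2.2.** *For every $d\ge2$ there is a monic irreducible $\chi\in\mathbb Z[\lambda]$ of degree $d$ whose roots are real and satisfy*
$$\gamma_1>2,\qquad 0<\gamma_2,\dots,\gamma_d<\tfrac12,\qquad \gamma_1\cdots\gamma_d=1.$$

*Proof.* Let $f(\lambda)=\prod_{j=0}^{d-1}(\lambda-4j)+(-1)^d$. At the points $-2,2,6,\dots,4d-2$, the product alternates in sign and has absolute value greater than $1$. So $f$ has a root in each interval $(4j-2,4j+2)$, $0\le j<d$.

The product of these roots is $1$, and all but the first exceed $2$. The first therefore lies in $(0,\frac12)$. Their reciprocals are the roots of the monic polynomial $\chi(\lambda)=(-1)^d\lambda^df(1/\lambda)$.

If $\chi$ were reducible, it would have a nonconstant monic integer factor with all roots in $(0,\frac12)$. The constant term of that factor would be a nonzero integer of absolute value less than $1$. ∎

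Write $\gamma=\gamma_1$. Let $C\in SL_d(\mathbb Z)$ be the companion matrix of $\chi$ with $(Ck)_i=k_{i+1}$ for $i<d$. Put
$$\mathbf e=(0,\dots,0,1)^T,\qquad v_j=\frac{(1,\gamma_j,\dots,\gamma_j^{d-1})^T}{\chi'(\gamma_j)}.$$
Then $Cv_j=\gamma_jv_j$. Define linear forms $\mu_1,\dots,\mu_d$ on $\mathbb R^d$ by $k=\sum_j\mu_j(k)v_j$.

The coefficients of $\mu_j$ are those of the monic polynomial $\chi(\lambda)/(\lambda-\gamma_j)$, so $\mu_j(\mathbf e)=1$. We will also use two further facts:

- $\chi'(\gamma)=\prod_{j\ge2}(\gamma-\gamma_j)>1$.
- There is one vector $v(\lambda)\in\mathbb Q[\lambda]^d$ with $v_j=v(\gamma_j)$ for all $j$, since $\chi'$ is invertible modulo $\chi$.

**Lemma 2.3.** *For every $k\in\mathbb Z^d$ there is a unique matrix $M(k)\in\mathbb Z[C]$ with $M(k)\mathbf e=k$. Its entries are integer linear forms in $k$, and*
$$M(k)v_j=\mu_j(k)v_j,\qquad \det M(k)=\prod_j\mu_j(k).$$
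*If $k\ne0$, then $\mu_j(k)\ne0$ for every $j$.*

*Proof.* The matrix with columns $\mathbf e,C\mathbf e,\dots,C^{d-1}\mathbf e$ has ones on the antidiagonal and zeros above it. Its columns thus form a basis of $\mathbb Z^d$. Hence $B\mapsto B\mathbf e$ is an additive isomorphism $\mathbb Z[C]\to\mathbb Z^d$, and $M$ is its inverse.

Write $M(k)=g(C)$ with $g\in\mathbb Z[\lambda]$ of degree less than $d$. Applying this to $\mathbf e=\sum_jv_j$ gives $\mu_j(k)=g(\gamma_j)$. The two formulas follow. The last assertion follows from the irreducibility of $\chi$. ∎

For $z=(k,l)$, define
$$\Delta(z)=\det M(l),\qquad Q(z)=\operatorname{adj}(M(l))\,k .$$
Both $\Delta$ and the coordinates of $Q$ are homogeneous integer polynomials of degree $d$ in $2d$ variables.

**Example 1.** For $d=2$ we have $\chi=\lambda^2-4\lambda+1$ and $\gamma=2+\sqrt3$. Take $x=(2,3)^T$. The points $k=C^3x=(37,138)^T$ and $l=C^3\mathbf e=(15,56)^T$ both lie within $0.1$ of the line of slope $\gamma$ through the origin. From them we recover $x$:
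$$\Delta=1,\qquad Q=\begin{pmatrix}56&-15\\15&-4\end{pmatrix}\begin{pmatrix}37\\138\end{pmatrix}=\begin{pmatrix}2\\3\end{pmatrix}.$$

We use the Davis–Putnam–Robinson–Matiyasevich theorem [10] in the following form.

**Theorem 2.1.** *There are a non-recursive set $W\subset\mathbb N$ and an integer polynomial $P$ in $m+1$ variables such that $a\in W$ if and only if $P(a,\cdot)$ has a zero in $\mathbb Z^m$.*

By Sun [11], one may take $m=11$. This value is needed only for the dimension in Theorem 4.3.

Fix $W$ and $P$. Let $r$ be the degree of $P$ in $a$, and let $q\ge1$ be its total degree in the other variables. From now on $d=m+3$. For $x\in\mathbb R^d$ write
$$P_a(x)=P(a,x_2,\dots,x_{m+1}).$$
Thus $x_1$, $x_{d-1}$ and $x_d$ are spare coordinates. Put
$$R_a=\Delta^qP_a(Q/\Delta).$$
This is a form of degree $D=qd$ in $z$, whose coefficients are integer polynomials in $a$ of degree at most $r$.

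**Lemma 2.4.**

1. *If $z\in\mathbb Z^{2d}$ satisfies $\Delta(z)=1$ and $R_a(z)=0$, then $a\in W$.*
2. *Let $x\in\mathbb Z^d$ and $z=(C^\nu x,C^\nu\mathbf e)$ with $\nu\in\mathbb N$. Then $\Delta(z)=1$ and $R_a(z)=P_a(x)$. For fixed $x$ and $\nu\to\infty$,*
$$z=\gamma^\nu\big(\mu_1(x)v_1,\ v_1\big)+O(2^{-\nu}).$$

*Proof.* In 1, $Q(z)$ is an integer zero of $P_a$. In 2, $M(C^\nu\mathbf e)=C^\nu$ has determinant $1$, so $Q(z)=x$. The estimate follows from $C^\nu x=\sum_j\gamma_j^\nu\mu_j(x)v_j$ and Lemma 2.2. ∎

## 3. Taylor-substitution at return times

For a real vector $\varphi$, write $\varphi=2\pi z+\theta$, where $z$ is an integer vector and every $\theta_i$ lies in $(-\pi,\pi]$. We want to read $2\pi z$ by means of TEPs. When $\theta$ is small, $\theta_i=\arcsin(\sin\varphi_i)$, and we substitute a Taylor polynomial for $\arcsin$.

**Definition 3.1.** Let $T_h$ be the sum of the first $h$ nonzero terms of the Taylor series of $\arcsin$ at $0$. Put
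$$S_h(\varphi)=\big(T_h(\sin\varphi_i)\big)_i,\qquad E(\varphi)=\sum_i(1-\cos\varphi_i).$$

For vectors, $|\cdot|$ denotes the maximum norm.

**Lemma 3.1.** *For every $h\ge1$ there is a constant $c_h$ such that, for all $\varphi$,*
$$|\theta|^2\le5E(\varphi),\qquad |S_h(\varphi)-\theta|\le c_hE(\varphi)^h.$$

*Proof.* For $\alpha\in[-\pi,\pi]$ we have $1-\cos\alpha\ge2\alpha^2/\pi^2\ge\alpha^2/5$. This gives the first inequality.

The function $T_h(\sin\alpha)-\alpha$ is continuous on $[-\pi,\pi]$ and is $O(\alpha^{2h+1})$ at $0$. It is therefore bounded in absolute value by a constant times $\alpha^{2h}$ on the whole interval. Now apply the first inequality. ∎

Fix an integer $p$ and a rational number $\kappa$ with
$$2^p>\gamma,\qquad |\kappa(2\pi)^d-1|\le0.01.$$
For $j=1,\dots,d$, define the following functions of $(s,\tau)\in\mathbb R^2$:
$$\varphi^{(j)}=(sv_j,\tau v_j),\qquad y^{(j)}=\varphi^{(j)}-S_{pD}(\varphi^{(j)}),\qquad Z_j=(1+s^2+\tau^2)\,E(\varphi^{(j)})^p .$$
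The functions $Z_j$ and the coordinates of $y^{(j)}$ are bivariate TEPs. Write $\varphi^{(j)}=2\pi z^{(j)}+\theta^{(j)}$ as above.

**Lemma 3.2.** *There is an integer $L\ge1$ such that the following holds with $L_a=L(1+a)^r$. For all $a\in\mathbb N$, all $j$, and all $(s,\tau)$ with $Z_j\le1$,*
$$\big|R_a(y^{(j)})-(2\pi)^DR_a(z^{(j)})\big|+\kappa\big|\Delta(y^{(j)})-(2\pi)^d\Delta(z^{(j)})\big|\le \frac{L_aZ_j}{10}.$$

*Proof.* Put $\rho=1+s^2+\tau^2$. The implied constants below are independent of $a,j,s,\tau$.

Both $y^{(j)}$ and $2\pi z^{(j)}$ are $O(\rho^{1/2})$. By Lemma 3.1, they differ by $O(E(\varphi^{(j)})^{pD})$. On the segment joining them, the gradients of $R_a$ and $\Delta$ are $O((1+a)^r\rho^D)$.

By homogeneity and the mean value theorem, the left side is therefore $O((1+a)^rZ_j^D)$. Finally, $Z_j^D\le Z_j$. ∎

The constants $P,p,\kappa,L$ are fixed once and for all, so the following construction is effective.

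> **Algorithm 1** (Encoding)
>
> **Input:** $a\in\mathbb N$.
>
> **Output:** a bivariate TEP $F_a$.
>
> 1. For $j=1,\dots,d$, set $\;G_j\leftarrow L_aZ_j+4R_a(y^{(j)})^2+4\big(\kappa\Delta(y^{(j)})-1\big)^2$.
> 2. Return $\;F_a=\prod_{j=1}^d(2G_j-1)-1$.

Only $G_1$ is needed to detect solutions. Its conjugates are included to make $F_a$ rational.

**Theorem 3.1.** *The function $F_a$ is a polynomial in $a$ whose coefficients are rational bivariate TEPs built from polynomials, sines and cosines. Moreover:*

1. *$F_a(0,0)>0$.*
2. *If $a\notin W$, then $F_a>0$ on $\mathbb R^2$.*
3. *If $a\in W$, there are points $(s_\nu,\tau_\nu)$ with $s_\nu\ge\tau_\nu\to\infty$ and $F_a(s_\nu,\tau_\nu)=-1$.*

*Proof.* In the first sentence, only rationality needs an argument. Since $v_j=v(\gamma_j)$, each Taylor coefficient of $G_j$ has the form $g(a,\gamma_j)$, where $g\in\mathbb Q[a,\lambda]$ does not depend on $j$. The Taylor coefficients of $F_a$ are thus symmetric polynomials in the roots of $\chi$ over $\mathbb Q[a]$. Hence they lie in $\mathbb Q[a]$.

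1) At the origin every $G_j$ equals $4$.

2) Suppose that $G_j\le1$ at some point, for some $j$. Then $L_aZ_j\le1$, so Lemma 3.2 applies with error at most $0.1$. Also
$$|R_a(y^{(j)})|\le\tfrac12,\qquad |\kappa\Delta(y^{(j)})-1|\le\tfrac12 .$$
It follows that
$$(2\pi)^D|R_a(z^{(j)})|\le0.6,\qquad |\kappa(2\pi)^d\Delta(z^{(j)})-1|\le0.6 .$$
Since $R_a(z^{(j)})$ and $\Delta(z^{(j)})$ are integers, they equal $0$ and $1$ respectively. Lemma 2.4 gives $a\in W$.

So for $a\notin W$, every $G_j$ exceeds $1$ everywhere, and $F_a>0$.

3) Choose $x\in\mathbb Z^d$ with $P_a(x)=0$. Adding $\mathbf e$ to $x$ preserves this equation and increases $\mu_1(x)$ by $1$. We may therefore assume $\mu_1(x)\ge1$. Put
$$\tau_\nu=2\pi\gamma^\nu,\qquad \sigma_\nu=\mu_1(x)\tau_\nu .$$
By Lemma 2.4, at $(\sigma_\nu,\tau_\nu)$ with $\nu$ large we have $z^{(1)}=(C^\nu x,C^\nu\mathbf e)$ and $\theta^{(1)}=O(2^{-\nu})$. Hence
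$$Z_1=O(\gamma^{2\nu}4^{-p\nu})\to0 .$$
Lemmas 2.4 and 3.2 now give
$$G_1(\sigma_\nu,\tau_\nu)\to4\big(\kappa(2\pi)^d-1\big)^2<\tfrac12 .$$

Increasing $s$ by $\pi\chi'(\gamma)$ increases the first coordinate of $\varphi^{(1)}$ by $\pi$. For large $\nu$, we thus have $E(\varphi^{(1)})\ge1$, and so $G_1\ge1$, at $(\sigma_\nu+\pi\chi'(\gamma),\tau_\nu)$. By continuity, $G_1(s_\nu,\tau_\nu)=\frac12$ for some $s_\nu\ge\sigma_\nu\ge\tau_\nu$. At that point $F_a=-1$. ∎

**Corollary 3.1.** *It is undecidable whether a given rational bivariate TEP takes a negative value on $[0,\infty)^2$. It is also undecidable whether it has a zero there. Both statements hold already for the first coordinate of $e^{\tau D_2}e^{sD_1}b$, where $D_1,D_2$ are certain fixed commuting rational matrices and only the rational vector $b$ is given.*

*Proof.* By Theorem 3.1 and continuity, each of the two properties holds for $F_a$ exactly when $a\in W$. Apply Lemma 2.1 to the coefficients of $F_a$ as a polynomial in $a$. The coordinate vector of $F_a$ is then a fixed polynomial in $a$ with rational coefficients. ∎

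In hybrid terms, reaching a hyperplane from a point is undecidable for two commuting linear modes with one switch, at a free time and with no reset.

## 4. Reachability analysis with unknown starting time

We first treat a half-space as the unsafe set, with a single initial point and then with an open initial set. Afterwards we fix the input and let the unsafe set vary.

Put
$$H_a^{\pm}(s,\tau)=-\tau\,e^{-\tau\pm s}F_a(s,\tau).$$
These functions vanish at $\tau=0$. They are polynomials in $a$ whose coefficients are rational bivariate TEPs.

Apply Lemma 2.1 to all these coefficients together. This gives one rational matrix $A=D_2$ and inputs $u_a^\pm$, computable from $a$, such that
$$\phi(0,s,s+\tau)_1=H_a^\pm(s,\tau). \tag{3}$$
In every element of $V$, all exponents in the variable $\tau$ have real part $-1$. Hence so do the eigenvalues of $A$, and $A$ is stable.

### 4.1. The initial set with one point

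**Theorem 4.1.** *Let $A$ be the stable rational matrix above, $X=\{0\}$ and $Y=\{y:y_1>0\}$. Given a vector $u$ of TEPs, it is undecidable whether $\operatorname{Post}^*(X)\cap Y=\emptyset$. This remains true for inputs that tend to $0$ exponentially.*

*Proof.* Take $u=u_a^-$. If $a\notin W$, then $H_a^-\le0$ for all $s,\tau\ge0$, and the system is safe by (3). If $a\in W$, then $H_a^-(s_\nu,\tau_\nu)>0$ for large $\nu$, and it is unsafe.

For the last assertion, let $b$ be the coordinate vector of $H_a^-$. All exponents of $H_a^-$ in the variable $s$ have real part $-1$. So $b$ is annihilated by a polynomial in $D_1$ whose roots have real part $-1$. Therefore $u_a^-(t)=(D_2-D_1)e^{tD_1}b$ decays exponentially. ∎

### 4.2. The open semi-algebraic initial set

Since $A$ is stable, we can fix an integer $K$ that bounds the Euclidean operator norm of $e^{\tau A}$ for all $\tau\ge0$.

**Theorem 4.2.** *Let $A$ be the same matrix, $X$ the open Euclidean unit ball and $Y=\{y:y_1>K\}$. Given a vector $u$ of TEPs, possibly unbounded, it is undecidable whether $\operatorname{Post}^*(X)\cap Y=\emptyset$. This remains true under the promise that either the system is safe or $y_1$ is unbounded above on $\operatorname{Post}^*(X)$.*

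*Proof.* Take $u=u_a^+$. By (3),
$$\phi(x,s,s+\tau)_1=(e^{\tau A}x)_1+H_a^+(s,\tau).$$
If $a\notin W$, this is at most $K$ for all $x\in X$ and $s,\tau\ge0$. If $a\in W$, its value at $x=0$ and $(s_\nu,\tau_\nu)$ is $\tau_\nu e^{s_\nu-\tau_\nu}\ge\tau_\nu$, which tends to infinity. ∎

### 4.3. Trigonometric inputs with one transient

The inputs above contain powers of $t$, which give the state polynomial access to $s$. If $Y$ may be any open semi-algebraic set, it is enough to know $s$ up to a factor of $2$. One decaying exponential provides this information.

Write $v_1=(\omega_1,\dots,\omega_d)^T$. On $\mathbb R^3\times\mathbb C^d\times\mathbb C^d=\mathbb R^{4d+3}$, consider the system
$$\begin{gathered}
\xi_1'=1,\qquad \xi_2'=-\xi_2,\qquad \xi_3'=-\xi_3+e^{-t},\\
\zeta_j'=\mathrm i\omega_j\zeta_j,\qquad \psi_j'=\mathrm i\omega_j\psi_j+e^{\mathrm i\omega_jt}\qquad(1\le j\le d).
\end{gathered}\tag{4}$$
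Its matrix is diagonalizable over $\mathbb C$, and its input is a trigonometric polynomial plus one term $e^{-t}$. With $m=11$, its dimension is $59$. Let $x^*$ be the point with $\xi_2=\zeta_1=\dots=\zeta_d=1$ and all other coordinates zero.

**Theorem 4.3.** *For the fixed system (4), it is undecidable whether a given open semi-algebraic set $Y$, defined with real algebraic coefficients, meets $\operatorname{Post}^*(\{x^*\})$.*

*Proof.* 1) *The unsafe set.* The solution started from $x^*$ at time $s$ has, at time $t=s+\tau$, the value
$$\xi_1=\tau,\quad \xi_2=e^{-\tau},\quad \xi_3=\tau e^{-t},\quad \zeta_j=e^{\mathrm i\omega_j\tau},\quad \psi_j=\tau e^{\mathrm i\omega_jt}.$$
For $\tau>0$ we also have $e^{-s}=\xi_3/(\xi_1\xi_2)$ and $e^{\mathrm i\omega_js}=\psi_j\overline{\zeta_j}/\xi_1$.

Let $h=p(q+2)$, and put
$$E=E(\tau v_1,sv_1),\qquad \hat\theta=S_h(\tau v_1),\qquad \hat\eta=S_h(sv_1),\qquad \beta_j=\frac{\mu_j(\hat\theta)}{\mu_j(\hat\eta)}\quad(j\ge2).$$
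Define $\beta_1$ by requiring the first coordinate of $\hat x=\sum_{j=1}^d\beta_jv_j$ to vanish. All these quantities are rational functions of the real coordinates of the state, with real algebraic coefficients.

Let $Y_a$ be the set of states at which all denominators are nonzero and the following hold:

- (i) $\tau>L'(1+a)^r$ and $\tau/2<s<\tau$;
- (ii) $\tau E^p<1$;
- (iii) $\kappa\tau\prod_{j\ge2}|\mu_j(\hat\eta)|<7/4$;
- (iv) $5/4<\beta_1<3/2$;
- (v) $|P_a(\hat x)|<1/2$.

Here $\tau/2<s<\tau$ is written as $(e^{-s})^2<e^{-\tau}<e^{-s}$, and $L'$ is a large integer independent of $a$. The set $Y_a$ is open, semi-algebraic and computable from $a$. We show that it is reached exactly when $a\in W$.

2) *Estimates.* Assume (i) and (ii). In this step and the next, all $O$- and $o$-terms refer to $\tau\to\infty$ and are uniform in $a$ and $s$. Taking $L'$ large therefore makes the $o$-terms as small as needed.

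Write $\tau v_1=2\pi k+\theta$ and $sv_1=2\pi l+\eta$ as in Section 3. By Lemma 3.1, $\theta$ and $\eta$ are $o(1)$, and
$$\hat\theta-\theta=O(\tau^{-q-2}),\qquad \hat\eta-\eta=O(\tau^{-q-2}).$$
Applying the forms $\mu_j$ gives
$$\begin{aligned}
2\pi\mu_1(k)&=\tau+o(1), & 2\pi\mu_j(k)&=-\mu_j(\theta)\quad(j\ge2),\\
2\pi\mu_1(l)&=s+o(1), & 2\pi\mu_j(l)&=-\mu_j(\eta)\quad(j\ge2).
\end{aligned}$$
In particular $l\ne0$. By Lemma 2.3,
$$|\det M(l)|=(2\pi)^{-d}\,s\prod_{j\ge2}|\mu_j(\hat\eta)|+o(1). \tag{5}$$

Suppose in addition that $\det M(l)=\pm1$. Then $x=M(l)^{-1}k$ is an integer vector, and $\mu_j(x)=\mu_j(k)/\mu_j(l)$.

In the product $\prod_j\mu_j(l)=\pm1$, the first factor is $O(\tau)$ and the others are $o(1)$. So for $j\ge2$, both $1/\mu_j(\eta)$ and $1/\mu_j(\hat\eta)$ are $O(\tau)$. Consequently
$$x=O(\tau),\qquad \mu_1(x)=\frac{\tau}{s}+o(1),\qquad \beta_j-\mu_j(x)=O(\tau^{-q})\quad(j\ge2). \tag{6}$$
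Taking the first coordinate of $x-\hat x$ gives
$$x_1=\frac{\mu_1(x)-\beta_1}{\chi'(\gamma)}+O(\tau^{-q}). \tag{7}$$

3) *If $Y_a$ is reached, then $a\in W$.* By (i), (iii) and (5),
$$|\det M(l)|\le \frac{1.75}{0.99}+o(1)<2 .$$
This determinant is a nonzero integer by Lemma 2.3. So it is $\pm1$, and (6) and (7) apply.

Since $1<\tau/s<2$, condition (iv) gives $|\mu_1(x)-\beta_1|\le\frac34+o(1)$. As $\chi'(\gamma)>1$, equation (7) forces the integer $x_1$ to be $0$. Then (7) gives $\beta_1-\mu_1(x)=O(\tau^{-q})$, and hence $\hat x-x=O(\tau^{-q})$.

By the mean value theorem and (i),
$$P_a(\hat x)-P_a(x)=O\big((1+a)^r\tau^{q-1}\tau^{-q}\big)=O(1/L').$$
For large $L'$, condition (v) now gives $|P_a(x)|<1$. Thus $P_a(x)=0$ and $a\in W$.

4) *If $a\in W$, then $Y_a$ is reached.* Choose $x\in\mathbb Z^d$ with $P_a(x)=0$ and $x_1=0$. By Lemma 2.3, the values of $\mu_1$ on the last two standard basis vectors are linearly independent over $\mathbb Q$. They therefore generate a dense subgroup of $\mathbb R$. Adjusting $x_{d-1}$ and $x_d$, we arrange that $5/4<\mu_1(x)<3/2$.

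Put $s=2\pi\gamma^\nu$ and $\tau=\mu_1(x)s$, and let $\nu\to\infty$. By Lemma 2.4, eventually $k=C^\nu x$ and $l=C^\nu\mathbf e$, and $E=O(4^{-\nu})$. So (i) and (ii) hold for large $\nu$.

Here $\det M(l)=1$ and $M(l)^{-1}k=x$, so all of step 2 applies. By (5), the left side of (iii) tends to $\kappa(2\pi)^d\mu_1(x)$, which lies in $(1,7/4)$. This gives (iii) and shows that the denominators $\mu_j(\hat\eta)$ are nonzero. By (6), (7) and $x_1=0$, we have $\beta_1\to\mu_1(x)$ and $\hat x\to x$. Thus (iv) and (v) also hold for large $\nu$. ∎

Removing the transient from Theorem 4.3 would prove the usual unbounded reachability problem undecidable, by the following reduction.

**Theorem 4.4.** *Suppose that each component of $u$ is a trigonometric polynomial, that is, a finite sum of terms $c\cos\omega t$ and $c\sin\omega t$. Let $X$ be semi-algebraic and $Y$ open semi-algebraic, with all data real algebraic. Then deciding whether $\operatorname{Post}^*(X)$ meets $Y$ reduces to unbounded-time reachability from starting time $0$, for a linear system without input and with semi-algebraic initial and unsafe sets.*

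*Proof.* Let $w(t)$ list the sine and cosine of each frequency occurring in $u$. Then $w'=Bw$ and $u=Uw$ for real algebraic matrices $B$ and $U$.

Write the frequencies as integer combinations of $\mathbb Q$-linearly independent algebraic numbers $\alpha_1,\dots,\alpha_g$. Then $w(s)$ is the image of $(e^{\mathrm i\alpha_1s},\dots,e^{\mathrm i\alpha_gs})$ under an explicit real polynomial map. By Kronecker's theorem, the closure $\Omega$ of $\{w(s):s\ge0\}$ is the image of the whole torus under this map. So $\Omega$ is a computable semi-algebraic set.

Consider the system $\xi'=A\xi+Uw$, $w'=Bw$. Started from $(x,w(s))$ at time $0$, its $\xi$-component at time $\tau$ is $\phi(x,s,s+\tau)$. Since $Y$ is open and solutions depend continuously on initial data, we may replace $\{w(s):s\ge0\}$ by its closure. Thus $\operatorname{Post}^*(X)$ meets $Y$ exactly when this system reaches $\{(\xi,w):\xi\in Y\}$ from $X\times\Omega$. ∎

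## 5. Conclusion

For linear systems with TEP inputs and algebraic data, safety over all starting times and an unbounded horizon is undecidable. This holds for both kinds of initial set considered in [1], with a half-space as the unsafe set. With general open semi-algebraic unsafe sets, it holds for one fixed system whose input is trigonometric apart from a single transient.

The proofs need both time variables. One carries the vector $C^\nu x$, and the other carries the matrix $C^\nu$ that decodes it. They therefore say nothing about TEPs in one variable, about starting time $0$, or about bounded horizons.
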